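# Toward Certified Summaries: Exact Approximation Thresholds for Defending Data Summarization against Similarity-Level Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A summarization module delivers a set of items, but the known defenses against perturbations of its similarity matrix protect only a fractional selection. We ask how well one can efficiently choose an actual summary whose facility-location utility survives every perturbation in an $\ell_p$ ball. Suppose that the best summary is guaranteed a fraction $\sigma$ of the unattacked optimum. For every $p\in[1,\infty]$ and $\sigma\in(0,1]$, we determine the optimal approximation ratio $\alpha_p(\sigma)$, with a randomized algorithm and matching NP-hardness. The ratio is an explicit functional of the Poisson distribution. It equals $1-1/e$ for $p=\infty$ or $\sigma=1$, while for instance $\alpha_1(1/2)=3/2-3/e$. For finite $p$, it is always positive and tends to zero with $\sigma$. Against a fixed mixture of attack types, the smallest exponent determines the threshold. With no assumption on $\sigma$, the optimal ratio against one attack type with finite $p$ is $\Theta(\log\log n/\log n)$. The algorithms work for every matroid constraint, and the matching hardness results hold for symmetric binary matrices under a cardinality constraint.

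## I. Introduction

Data summarization decides what the later stages of a learning pipeline get to see. A standard summarizer picks a few items so that every data point has a similar representative among them. Whoever can disturb the similarity scores can therefore influence the summary and misrepresent its quality.

Lian et al. [1] formalized this threat by letting an adversary change the similarity matrix within an $\ell_1$, $\ell_2$ or $\ell_\infty$ budget. Their defense is a continuous greedy method with ratio $m(1-1/e)$ for a regularized max-min problem over the multilinear extension, where $m$ measures monotonicity. The fractional solution is then rounded.

The guarantee does not pass through the rounding. Take the identity similarity matrix, no redundancy penalty, summary size $k$, and $\ell_1$ budget $k$. The uniform fractional selection keeps value at least $k(1-k/n)$ under every attack. Yet each actual summary can be driven to value zero.

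This leads to the question of this paper: *how much utility can be efficiently certified for the summary that is actually delivered?* General results leave both extremes open. The fractional problem suggests $1-1/e$, whereas the minimum of many submodular set functions admits no approximation at all [2]. The answer is neither, and it depends on the norm.

**Contributions.**

- **An exact threshold for every norm and attack strength.** We give a randomized $(\alpha_p(\sigma)-\delta)$-approximation, also for mixed attacks, and prove that $\alpha_p(\sigma)+\delta$ is NP-hard (Theorems 1 and 3).
- **The worst case over all budgets.** For each finite $p$, the optimal ratio is $\Theta(\log\log n/\log n)$ (Theorems 2 and 4). If $\ell_1$ and $\ell_2$ attacks of unrestricted strength are mixed, no positive ratio is achievable (Proposition 1).
- **The objective with redundancy penalty.** Both thresholds hold for the full objective of [1] when $k=o(n)$. For larger $k$, the algorithms incur an explicit loss (Corollary 2).

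## II. Related Work

### A. Robust Submodular Optimization

Krause et al. [2] showed that the minimum of monotone submodular functions cannot be approximately maximized unless the size constraint is relaxed. Positive results enlarge the solution by a logarithmic factor [2], [3], return a distribution or fractional point [1], [4], [5], or allow only constantly many objectives [6]. Deletion-robust maximization [7] returns a feasible set, but its adversary removes whole items. The reductions for uncertain costs in [8], [9] concern linear objectives. We know of no earlier approximation ratio for a feasible summary against an $\ell_p$ ball of similarity matrices with finite $p$.

### B. Poisson Bounds and Congestion

Poisson distributions govern the approximability of maximum coverage [10] and its concave generalizations [11], [12]. Our first reduction uses the partition gadget of those works. Makarychev and Sviridenko [13] proved that a sum of independent nonnegative variables is dominated, in convex order, by a Poisson multiple of any dependent sum with the same marginals. Lemma 3 is a closed-form variant of their inequality, and its proof follows their idea. Our rounding and partial enumeration come from Chekuri, Vondrák and Zenklusen [6].

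The factor $\log n/\log\log n$ is familiar from congestion minimization [6], [14], [15]. Our second reduction creates one row for each conflicting tuple, an idea used by Chekuri and Khanna [16] for vector scheduling.

**Table I. Guarantees for robust selection.**

| Ref. | Adversary | Output | Guarantee |
|---|---|---|---|
| [1] | Mixed $\ell_p$ balls | Fractional point | $m(1-1/e)$ |
| [4], [5] | Family of objectives | Distribution | $1-1/e$ in expectation |
| [2], [3] | Explicit list of objectives | Oversized set | Bicriteria |
| [6] | Constantly many objectives | Feasible set | $1-1/e$ |
| This work | Mixed $\ell_p$ balls, resilience $\sigma$ | Feasible set | $\alpha_{\min_j p_j}(\sigma)$, tight |
| This work | One $\ell_p$ ball, $p<\infty$, any radius | Feasible set | $\Theta(\log\log n/\log n)$, tight |

## III. Preliminaries

Throughout, $Z$ is a Poisson variable with mean one, independent of everything else. We write $y_+=\max(y,0)$, and $p^*$ is the exponent conjugate to $p$. Matrix norms are entrywise. Inputs are rational, and exponents are fixed rationals or $\infty$.

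### A. Summarization Model

Let $|\Omega|=n$ and $\mathbf s\in[0,1]^{\Omega\times\Omega}$ with $\mathbf s\ne0$. The utility in [1] is $f=r-\frac{\lambda}{n}q$, where
$$r(S,\mathbf s)=\sum_{\mu\in\Omega}\max_{\nu\in S}s_{\mu,\nu},\qquad q(S,\mathbf s)=\sum_{\mu\in S}\sum_{\nu\in S\setminus\{\mu\}}s_{\mu,\nu},$$
and an empty maximum is zero. We work with $r$ and restore the penalty in Sec. VI-B.

The feasible summaries are the independent sets of a loopless matroid of rank $k$, given by an oracle. Its polytope is $\mathcal X$. The main example is $|S|\le k$.

### B. Threat Model and Defense Formulation

As in [1], an attack is a matrix in
$$\mathcal P_p(\epsilon)=\{\mathbf v:\ \|\mathbf v\|_p\le\epsilon,\ 0\le\mathbf s+\mathbf v\le1\}.$$

**Definition 1 (Certified utility).** Let
$$C_{p,\epsilon}(S)=\min_{\mathbf v\in\mathcal P_p(\epsilon)}r(S,\mathbf s+\mathbf v).$$
For attack types $(p_j,\epsilon_j)$, $j\in[J]$, let $C(S)=\min_jC_{p_j,\epsilon_j}(S)$. Let $\mathrm{OPT}$ and $\mathrm{OPT}_0$ be the maxima of $C(S)$ and $r(S,\mathbf s)$ over feasible $S$. An instance is *$\sigma$-resilient* if $\mathrm{OPT}\ge\sigma\,\mathrm{OPT}_0$.

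The definition also covers tampering that happens before summarization. If the summarizer observes $\mathbf s$ and the clean matrix is within distance $\epsilon$, then $C_{p,\epsilon}(S)$ is the best lower bound it can give on the clean utility of $S$. For a given $S$, this number is the value of a convex program and can be computed to any precision.

### C. The Threshold Curve

**Definition 2.** For $p<\infty$ and $\sigma\in[0,1]$, let
$$\psi_p(\sigma)=\inf\Big\{\mathbb E\,T(Z)\ :\ T:\mathbb N_0\to[0,1],\ \ \mathbb E\big[Z(1-T(Z))^p\big]\le(1-\sigma)^p\Big\}.$$
Let $\psi_\infty(\sigma)=(1-1/e)\sigma$. For $\sigma>0$, let $\alpha_p(\sigma)=\psi_p(\sigma)/\sigma$.

To interpret this, give the adversary just enough budget to lower every row to $\sigma$ when each row has exactly one representative of similarity one. Then $\psi_p(\sigma)$ is what the same budget leaves when the number of representatives is Poisson.

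**Lemma 1 (Proof in Appendix A).**

(a) $\psi_p$ is convex and continuous, with $\psi_p(0)=0$ and $\psi_p(1)=1-1/e$. The ratio $\alpha_p(\sigma)$ is nondecreasing in $p$ and in $\sigma$.

(b) For $\sigma>0$,
$$\psi_1(\sigma)=\max_{i\in\{1,2,\dots\}}\frac{\sigma-\mathbb E(Z-i)_+}{i}.$$

(c) For fixed finite $p$ and $\sigma\to0$,
$$\alpha_p(\sigma)=(1+o(1))\frac{\ln\ln(1/\sigma)}{\ln(1/\sigma)}.$$

For $1<p<\infty$ and $0<\sigma<1$, pointwise minimization of the Lagrangian gives the optimizer $T(0)=0$, $T(z)=(1-uz^{-1/(p-1)})_+$, where $u$ makes the constraint tight. Table II evaluates these formulas.

**Table II. The ratio $\alpha_p(\sigma)$.**

| $\sigma$ | 1 | 0.9 | 0.75 | 0.5 | 0.1 |
|---|---|---|---|---|---|
| $p=1$ | 0.632 | 0.591 | 0.509 | 0.396 | 0.256 |
| $p=2$ | 0.632 | 0.625 | 0.611 | 0.568 | 0.369 |
| $p=\infty$ | 0.632 | 0.632 | 0.632 | 0.632 | 0.632 |

### D. Structural Properties

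For $p<\infty$ and $\theta\ge0$, define
$$a_\nu(\mu,t)=\begin{cases}p(s_{\mu,\nu}-t)^{p-1},&t<s_{\mu,\nu},\\0,&\text{otherwise,}\end{cases}\qquad G_\theta(S)=\sum_\mu\int_0^1\min\Big\{1,\ \theta\sum_{\nu\in S}a_\nu(\mu,t)\Big\}dt.\tag{1}$$
The function $G_\theta$ is monotone and submodular, since each integrand is. It is nondecreasing in $\theta$ and satisfies $G_\theta(S)\le r(S,\mathbf s)$.

Let $\mathcal Y(S)$ be the set of nonnegative matrices that are supported on the columns in $S$ and have row sums at most one.

**Lemma 2 (Proof in Appendix A).** Let $p<\infty$. The following hold, also for rectangular $\mathbf s$.

(a) The function $\eta\mapsto C_{p,\eta}(S)$ is convex and nonincreasing.

(b) We have
$$G_\theta(S)=\sum_\mu\min_{t\in[0,1]}\Big[t+\theta\sum_{\nu\in S}(s_{\mu,\nu}-t)_+^p\Big]=\min_{\eta\ge0}\big[C_{p,\eta}(S)+\theta\eta^p\big].$$

(c) For $\epsilon>0$, $C_{p,\epsilon}(S)=\max_{\theta\ge0}[G_\theta(S)-\theta\epsilon^p]$.

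(d) $C_{p,\epsilon}(S)=\max_{\mathbf y\in\mathcal Y(S)}[\langle\mathbf y,\mathbf s\rangle-\epsilon\|\mathbf y\|_{p^*}]$.

We write $\widetilde g$ for the multilinear extension of a set function $g$.

**Fact 1 (Swap rounding [6]).** Given $\mathbf x\in\mathcal X$, one can sample in polynomial time a feasible $S$ with $\Pr[\nu\in S]=x_\nu$ and the following properties.

(i) Let $g$ be monotone submodular and nonnegative. Then $\mathbb E\,g(S)\ge\widetilde g(\mathbf x)$. If its marginals lie in $[0,1]$, then $\Pr[g(S)\le\widetilde g(\mathbf x)-u]\le\exp(-u^2/(8\widetilde g(\mathbf x)))$ for $u>0$.

(ii) If $\mathbf w\in[0,1]^\Omega$ and $\langle\mathbf w,\mathbf x\rangle\le2$, then $\Pr[\sum_{\nu\in S}w_\nu\ge L]\le(2e/L)^L$ for $L\ge2$.

## IV. Certified Defense under Mixed Attacks

Lemma 2(c) suggests applying a $(1-1/e)$-approximation to $G_\theta$. The subtraction of $\theta\epsilon^p$ magnifies the loss, however. For $p=1$, this approach guarantees $(\sigma-1/e)\mathrm{OPT}_0$, which is vacuous for $\sigma\le1/e$. We use a relaxation that keeps track of the whole Poisson distribution.

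### A. Poisson Relaxation Algorithm

Fix $\delta\in(0,1)$, and put $\zeta=\delta/14$ and $\kappa=\zeta^2/(8\ln(2J))$. The greedy algorithm [17] provides a number $U\in[\mathrm{OPT}_0,2\,\mathrm{OPT}_0]$. We treat each attack type as follows.

- If $p_j<\infty$ and $\epsilon_j>0$, define $a^j$ and $G^j$ by (1). Put $B_j=\epsilon_j^{p_j}$ and $\Theta_j=\{i\zeta U/B_j:1\le i\le\lceil1/\zeta\rceil\}$.
- Otherwise, use $a^j_\nu(\mu,t)=\mathbf 1[t<s_{\mu,\nu}-\epsilon_j]$ in the definition of $G^j$. Put $B_j=0$ and $\Theta_j=\{1\}$. Here $G^j_1=C_{p_j,\epsilon_j}$.

In both cases,
$$C_{p_j,\epsilon_j}(S)\ge G^j_\theta(S)-\theta B_j\qquad(\theta\in\Theta_j).\tag{2}$$
Our relaxation is the concave function
$$R^j_\theta(\mathbf x)=\sum_\mu\int_0^1\mathbb E\min\Big\{1,\ \sum_\nu x_\nu\min\{1,Z\theta a^j_\nu(\mu,t)\}\Big\}dt.$$

**Algorithm 1.** For each $(\theta_1,\dots,\theta_J)\in\prod_j\Theta_j$ and each feasible $A$ with $|A|\le2J/\kappa$:

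1. Let $\Delta_\nu=\max_j[G^j_{\theta_j}(A\cup\{\nu\})-G^j_{\theta_j}(A)]$. Form a set $\Omega_A$ containing every $\nu$ with $\Delta_\nu\le\kappa U/2$ and no $\nu$ with $\Delta_\nu>\kappa U$.
2. Let $\mathcal X_A$ be the face of $\mathcal X$ with $\mathbf x=1$ on $A$ and $\mathbf x=0$ outside $\Omega_A$.
3. Find $\mathbf x\in\mathcal X_A$ at which $\min_j[R^j_{\theta_j}(\mathbf x)-\theta_jB_j]$ is at least its maximum over the integral points of $\mathcal X_A$, minus $3\zeta U$.
4. Swap-round $\mathbf x$ and record the result.

Evaluate $C$ on each recorded set to within $\zeta U$, and return the best one.

### B. Approximation Guarantee and Complexity

**Theorem 1 (Proof in Appendix B).** Fix $J$ and $\delta$, and let $p=\min_jp_j$. Algorithm 1 runs in polynomial time. With probability at least $1/2$, its output satisfies
$$C(S)\ge\Big(\psi_p\Big(\frac{\mathrm{OPT}}{\mathrm{OPT}_0}\Big)-\delta\Big)\mathrm{OPT}_0.$$
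In particular, running it with accuracy $\delta\sigma$ gives an $(\alpha_p(\sigma)-\delta)$-approximation on $\sigma$-resilient instances.

**Corollary 1 (One attack type).** For $J=1$, it suffices to take $A=\emptyset$ and $\Omega_A=\Omega$. The guarantee then holds in expectation. The algorithm solves $O(1/\delta)$ linear programs and runs in time polynomial in the input size and $1/\delta$.

### C. Proof Sketch

At integral points, $R_\theta(\mathbf 1_O)=\mathbb E\,G_{Z\theta}(O)$. The first lemma gives $\widetilde G_\theta\ge R_\theta$, so rounding loses nothing in expectation.

**Lemma 3.** Let $X_\nu$ be independent Bernoulli variables with means $x_\nu$, and let $b_\nu\ge0$. Then
$$\mathbb E\min\Big\{1,\sum_\nu b_\nu X_\nu\Big\}\ge\mathbb E\min\Big\{1,\sum_\nu x_\nu\min\{1,Zb_\nu\}\Big\}.$$

The second lemma identifies the worst instances. The utility of an optimal summary is convex in the attack radius, so it lies above a tangent line. A linear decay is exactly what a binary matrix with one representative per row produces.

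**Lemma 4.** Let $p<\infty$ and $\epsilon,\sigma>0$. If a feasible $O$ has $C_{p,\epsilon}(O)\ge\sigma\,\mathrm{OPT}_0$, then some $\theta\in[0,\mathrm{OPT}_0/\epsilon^p]$ satisfies
$$\mathbb E\,G_{Z\theta}(O)-\theta\epsilon^p\ge\psi_p(\sigma)\,\mathrm{OPT}_0.$$

Enumerating $A$ makes all remaining marginals small. One rounding then succeeds for all attack types together.

## V. Certified Defense under Attacks of Arbitrary Strength

The error $\delta\,\mathrm{OPT}_0$ is too large when the attack leaves only a tiny part of the utility. This section removes that dependence for one attack type with $p<\infty$ and $\epsilon>0$.

### A. Soft-Assignment Algorithm

For $\beta>0$ and $p>1$, let $\Gamma_\beta(w)=\frac{\epsilon\beta}{p^*}(w/\beta)^{p^*}$. For $p=1$, let $\Gamma_\beta(w)$ be $0$ if $w\le\beta$ and $+\infty$ otherwise. Consider the concave program
$$\max\ \sum_{\mu,\nu}\Big[s_{\mu,\nu}y_{\mu,\nu}-x_\nu\Gamma_\beta\Big(\frac{y_{\mu,\nu}}{x_\nu}\Big)\Big]-\frac{\epsilon\beta}{p}\quad\text{s.t.}\quad\mathbf x\in\mathcal X,\ \ 0\le y_{\mu,\nu}\le x_\nu,\ \ \sum_\nu y_{\mu,\nu}\le1,\tag{3}$$
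with the convention $0/0=0$. Let $L$ be the least integer $L\ge6$ with $(2e/L)^L\le1/(2n^2)$. Then $L=O(\log n/\log\log n)$.

**Algorithm 2.** Given an accuracy $\xi\in(0,1)$:

1. Solve (3) to within $\xi/4$ for each power of two $\beta\in[\xi/(2n^2),n]$. Keep the best $(\beta,\mathbf x,\mathbf y)$.
2. Set $w_{\mu,\nu}=y_{\mu,\nu}/x_\nu$. Let $c_\nu$ be $\sum_\mu[s_{\mu,\nu}w_{\mu,\nu}-\Gamma_\beta(w_{\mu,\nu})]$, rounded down to a rational within $\xi/(4n)$.
3. Find a feasible $S^+$ maximizing $c(S^+)=\sum_{\nu\in S^+}c_\nu$. Set $\mathbf x'=(1-\frac1n)\mathbf x+\frac1n\mathbf 1_{S^+}$.
4. Swap-round $\mathbf x'$ independently $2n$ times. Return a sample $S$ with $c(S)\ge\langle\mathbf c,\mathbf x\rangle$ and $\sum_{\nu\in S}w_{\mu,\nu}\le L$ for all $\mu$. If there is none, return $\emptyset$.

### B. Approximation Guarantee and Complexity

**Theorem 2 (Proof in Appendix C).** Algorithm 2 runs in time polynomial in the input size and $\log(1/\xi)$. With probability at least $1/2$, its output satisfies
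$$C_{p,\epsilon}(S)\ge\frac{\mathrm{OPT}-\xi}{2L}.$$

### C. Proof Sketch

The certificate in Lemma 2(d) can be a very small difference of two large numbers, so the rounding must not decrease $c$ at all. Moving slightly toward $S^+$ achieves this with probability at least $1/n$. The certificate is also homogeneous in $\mathbf y$. Rows overloaded by a factor $L$ can therefore be repaired by scaling, at a cost of exactly that factor.

## VI. Optimality of the Defenses

### A. Hardness of Approximation

Both theorems below hold for one attack type, the constraint $|S|\le k$ with $k\le\sqrt n$, and symmetric binary matrices with unit diagonal.

**Theorem 3 (Proof in Appendix D).** Fix $p\in[1,\infty]$, a rational $\sigma\in(0,1]$, and $\delta>0$. It is NP-hard to distinguish $\mathrm{OPT}\ge\sigma n$ from $\mathrm{OPT}\le(\psi_p(\sigma)+\delta)n$.

Instances of the first kind are $\sigma$-resilient, since $\mathrm{OPT}_0\le n$. As $C(S)$ can be evaluated, no constant ratio above $\alpha_p(\sigma)$ is achievable on $\sigma$-resilient instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Continuity extends this to real $\sigma$. For mixed attacks, give budget zero to all types except one with the smallest exponent. Thus Theorem 1 is optimal for every list of exponents.

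**Theorem 4 (Proof in Appendix D).** For each fixed $p<\infty$, there is a constant $c$ such that approximating $\mathrm{OPT}$ within the ratio $c\log\log n/\log n$ is NP-hard.

Theorem 2 cannot be extended to mixed attacks.

**Proposition 1 (Proof in Appendix D).** For general matrices and a mixture of $\ell_1$ and $\ell_2$ attacks, deciding whether $\mathrm{OPT}>0$ is NP-hard.

### B. The Redundancy Penalty

**Corollary 2 (Proof in Appendix D).** Define certified utility and resilience using $f=r-\frac\lambda nq$, and suppose that $m=1-\lambda(k-1)/n>0$. Then Algorithm 1 achieves the ratio $m(\alpha_p(m\sigma)-\delta)$ when run with accuracy $\delta m\sigma$, and the guarantee of Algorithm 2 is multiplied by $m$. For every fixed $\lambda\ge0$, the inapproximability ratios of Theorems 3 and 4 persist. Hence both thresholds are unchanged when $k=o(n)$.

### C. Proof Sketch

Both reductions start from Label Cover. A satisfying labeling yields a summary without overlaps. In the first reduction, if no good labeling exists, the numbers of representatives per row are no better than Poisson for all bounded concave nondecreasing scores at once. Lemma 2 turns this into an attack.

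In the second reduction, every full-size summary of an unsatisfiable instance represents some row $\Omega(\log n/\log\log n)$ times. The adversary can afford to erase almost everything. It leaves the remainder in that row, where it is worth least.

## VII. Conclusion

Certifying the delivered summary has its own approximation threshold. It is $\alpha_p(\sigma)$ at resilience $\sigma$, and $\Theta(\log\log n/\log n)$ over all budgets for finite $p$. The threshold separates $\ell_1$, $\ell_2$ and $\ell_\infty$ attacks, which the fractional guarantee treats alike.

Our results are worst-case statements, and we have not tested the algorithms on data. For $J\ge2$, the exponent in the running time of Algorithm 1 depends on $J$ and $\delta$. The exact threshold with a redundancy penalty remains open when $k$ is a constant fraction of $n$.

## Appendix

### A. Proofs for Sec. III

**Proof of Lemma 1.** (a) Let $Q$ be the probability measure $Q(z)=z\Pr[Z=z]$. For every $p$, including $\infty$, the value $\psi_p(\sigma)$ is the infimum of $\mathbb E\,T(Z)$ subject to $\|1-T\|_{L^p(Q)}\le1-\sigma$. This constraint is jointly convex in $(T,\sigma)$ and becomes stronger as $p$ grows. So $\psi_p(\sigma)$ is convex in $\sigma$ and nondecreasing in $p$.

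At $\sigma=0$, the choice $T=0$ is feasible. At $\sigma=1$, we must have $T(z)=1$ for $z\ge1$. This gives the endpoint values, and convexity then shows that $\alpha_p$ is nondecreasing. Continuity at the endpoints follows from $(\sigma-1/e)_+\le\psi_p(\sigma)\le(1-1/e)\sigma$, where the lower bound uses (b).

(b) The constraint reads $\mathbb E[ZT(Z)]\ge\sigma$. For every $i\ge1$,
$$\mathbb E[ZT(Z)]\le i\,\mathbb E\,T(Z)+\mathbb E(Z-i)_+.$$
Equality holds if $T=0$ below $i$ and $T=1$ above $i$. For a suitable $i$ and value $T(i)$, such a function has $\mathbb E[ZT(Z)]=\sigma$.

(c) Put $\Lambda=\ln(1/\sigma)$ and $P_i=\Pr[Z=i]$. Both $-\ln P_i$ and $-\ln\mathbb E(Z-i)_+$ are asymptotic to $i\ln i$. The least $i$ with $\mathbb E(Z-i)_+\le\sigma/\Lambda$ therefore satisfies $i\sim\Lambda/\ln\Lambda$. By (a) and (b), $\alpha_p(\sigma)\ge(1-1/\Lambda)/i$.

For the upper bound, take the largest $i$ with $P_i\ge\sigma$. Again $i\sim\Lambda/\ln\Lambda$. Let $T$ vanish except for
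$$T(i)=t=\frac{\sigma}{(i-p)P_i}\le\frac1{i-p}.$$
Since $(1-t)^p\le1/(1+pt)$,
$$\mathbb E[Z(1-T(Z))^p]\le1-iP_i\frac{pt}{1+pt}\le1-p\sigma\le(1-\sigma)^p.$$
Hence $\alpha_p(\sigma)\le P_it/\sigma=1/(i-p)$. ∎

**Proof of Lemma 2.** The cheapest way to bring the maximum of row $\mu$ down to $t_\mu$ is to truncate its selected entries at $t_\mu$. Therefore
$$C_{p,\eta}(S)=\min\Big\{\sum_\mu t_\mu:\ 0\le t_\mu\le1,\ \Big(\sum_\mu\sum_{\nu\in S}(s_{\mu,\nu}-t_\mu)_+^p\Big)^{1/p}\le\eta\Big\}.\tag{4}$$
The constraint is jointly convex in $(\mathbf t,\eta)$, which proves (a).

Fix a row and put $\ell(u)=\sum_{\nu\in S}a_\nu(\mu,u)$. Then
$$t+\theta\sum_{\nu\in S}(s_{\mu,\nu}-t)_+^p=\int_0^t1\,du+\int_t^1\theta\ell(u)\,du.$$
Since $\ell$ is nonincreasing, the minimum over $t$ is $\int_0^1\min\{1,\theta\ell(u)\}du$. This is the first equality in (b), and the second follows from (4).

Raise the constraint in (4) to the power $p$. For $\eta=\epsilon>0$, it is strictly satisfied at $\mathbf t=\mathbf 1$. Lagrange duality gives (c).

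For any real matrix $\mathbf v$,
$$\max_{\mathbf y\in\mathcal Y(S)}\langle\mathbf y,\mathbf s+\mathbf v\rangle=\sum_\mu\max_{\nu\in S}(s_{\mu,\nu}+v_{\mu,\nu})_+.$$
Replacing $\mathbf v$ entrywise by $\max\{-\mathbf s,\min\{\mathbf v,0\}\}$ increases neither this quantity nor the norm, and it ensures $0\le\mathbf s+\mathbf v\le1$. Thus
$$C_{p,\epsilon}(S)=\min_{\|\mathbf v\|_p\le\epsilon}\ \max_{\mathbf y\in\mathcal Y(S)}\langle\mathbf y,\mathbf s+\mathbf v\rangle,$$
and the minimax theorem gives (d). ∎

### B. Proofs for Sec. IV

**Proof of Lemma 3.** Let $\varphi(y)=\min\{y,\sum_\nu x_\nu\min\{y,b_\nu\}\}$ for $y\ge0$. Its right derivative is a nonincreasing step function with values in $[0,1]$ that is eventually zero. It is therefore the tail function of a finitely supported random variable $Y\ge0$, and $\mathbb E\min\{y,Y\}=\varphi(y)$.

Let $A_t=\sum_\nu b_\nu N_\nu(t)$, where the $N_\nu$ are independent Poisson processes of rates $x_\nu$. Let $A'_t$ be an independent compound Poisson process of rate one whose jumps $Y_1,Y_2,\dots$ are copies of $Y$. Put $H(t)=\mathbb E\min\{1,A_t+A'_{1-t}\}$.

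A jump of size $b$ increases this minimum by $\min\{D_t,b\}$, where $D_t=(1-A_t-A'_{1-t})_+$. Hence
$$H'(t)=\mathbb E\Big[\sum_\nu x_\nu\min\{D_t,b_\nu\}-\varphi(D_t)\Big]\ge0.$$

For concave $\phi$ and an integer $N\ge0$, we have $\phi(N)\le\phi(0)+N(\phi(1)-\phi(0))$. So replacing a Poisson variable by a Bernoulli variable of the same mean cannot decrease the expectation of a concave function. Doing this one coordinate at a time gives
$$\mathbb E\min\Big\{1,\sum_\nu b_\nu X_\nu\Big\}\ge H(1)\ge H(0)=\mathbb E\min\{1,Y_1+\dots+Y_Z\}.$$
For $z\ge1$, the sum $Y_1+\dots+Y_z$ is the average of $zY_1,\dots,zY_z$. By concavity,
$$\mathbb E\min\{1,Y_1+\dots+Y_z\}\ge\mathbb E\min\{1,zY\}=z\varphi(1/z)=\min\Big\{1,\sum_\nu x_\nu\min\{1,zb_\nu\}\Big\}.$$
Both ends vanish for $z=0$. Averaging over $Z$ finishes the proof. ∎

**Proof of Lemma 4.** Write $C_\eta=C_{p,\eta}(O)$ and $V=C_\epsilon>0$. For $B\ge0$, let
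$$W(B)=\inf\big\{\mathbb E\,C_{\eta(Z)}:\ \eta:\mathbb N_0\to[0,n^2],\ \mathbb E[Z\eta(Z)^p]\le B\big\}.$$
By Lemma 2(a), $W$ is finite, convex and nonincreasing. Let $-\theta\le0$ be a subgradient at $\epsilon^p>0$.

For each $z$, choose $\eta(z)$ to minimize $C_\eta+z\theta\eta^p$. We may take $\eta(z)\le n^2$, since $C_{n^2}=0$. With $B'=\mathbb E[Z\eta(Z)^p]$, Lemma 2(b) gives
$$\mathbb E\,G_{Z\theta}(O)=\mathbb E\,C_{\eta(Z)}+\theta B'\ge W(B')+\theta B'\ge W(\epsilon^p)+\theta\epsilon^p.\tag{5}$$
The left side is at most $\mathrm{OPT}_0$, so $\theta\le\mathrm{OPT}_0/\epsilon^p$.

It remains to bound $W(\epsilon^p)$. Let $c-g\eta$ be a supporting line of $C_\eta$ at $\epsilon$. Then $g\ge0$, $c-g\epsilon=V$, and $V\le c\le C_0\le\mathrm{OPT}_0$. For any $\eta(\cdot)$ feasible for $W(\epsilon^p)$, put $T(z)=(1-g\eta(z)/c)_+$. We have $C_{\eta(z)}\ge cT(z)$ and
$$\mathbb E[Z(1-T(Z))^p]\le(g\epsilon/c)^p=(1-V/c)^p.$$
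Since $V/c\ge\sigma$, Lemma 1(a) gives
$$W(\epsilon^p)\ge c\,\psi_p(V/c)=V\alpha_p(V/c)\ge\psi_p(\sigma)\,\mathrm{OPT}_0.$$
Together with (5), this proves the lemma. ∎

**Proof of Theorem 1 and Corollary 1.**

*Implementation.* We replace each $R^j_{\theta_j}$ by a lower bound in three steps. Each loses at most $\zeta U$ at feasible integral points.

1. Drop the terms with $Z>\lceil1/\zeta\rceil$. This event has probability at most $\zeta$, and each term is at most $U$ at a feasible integral point.
2. Replace each integral by a right-endpoint sum with step $\zeta U/n$. The integrands are nonincreasing with values in $[0,1]$, so each row loses at most $\zeta U/n$. They vanish for $t\ge\max s_{\mu,\nu}$, and this maximum is at most $U$. So $O(n/\zeta)$ points per row suffice.
3. Round the coefficients down to rationals of sufficient polynomial bit length.

Step 3 of the algorithm becomes a linear program over $\mathcal X_A$ with $O(Jn^2/\zeta^2)$ additional variables. The ellipsoid method solves it in polynomial time.

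*Choice of multipliers.* Let $O$ be optimal and $\sigma_0=\mathrm{OPT}/\mathrm{OPT}_0$. We may assume $\sigma_0>0$. Put $\Psi=\psi_p(\sigma_0)\mathrm{OPT}_0$. We claim that for each $j$, some $\theta_j\in\Theta_j$ satisfies
$$R^j_{\theta_j}(\mathbf 1_O)-\theta_jB_j=\mathbb E\,G^j_{Z\theta_j}(O)-\theta_jB_j\ge\Psi-\zeta U.\tag{6}$$
If $B_j>0$, round the multiplier of Lemma 4 up to the grid and use $\psi_{p_j}\ge\psi_p$. If $B_j=0$, the left side equals $(1-1/e)C_{p_j,\epsilon_j}(O)$, which is at least $\psi_\infty(\sigma_0)\mathrm{OPT}_0\ge\Psi$. Fix these multipliers and write $G^j=G^j_{\theta_j}$.

*Choice of $A$.* Start from $A=\emptyset$. While some element of $O$ has marginal above $\kappa U/2$ for some $G^j$, add it to $A$. Since $G^j(O)\le U$, each $j$ causes at most $2/\kappa$ additions. The final $A$ is therefore enumerated, and $\mathbf 1_O\in\mathcal X_A$. By (6) and Lemma 3, the point found in that iteration satisfies
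$$\widetilde G^j(\mathbf x)-\theta_jB_j\ge R^j_{\theta_j}(\mathbf x)-\theta_jB_j\ge\Psi-4\zeta U\qquad(j\in[J]).\tag{7}$$

*Rounding.* The rounded set satisfies $A\subseteq S\subseteq\Omega_A$. The function
$$g(S)=\frac{G^j(A\cup(S\cap\Omega_A))-G^j(A)}{\kappa U}$$
is monotone submodular with marginals in $[0,1]$, and $\widetilde g(\mathbf x)\le\mathbb E\,g(S)\le1/\kappa$. Fact 1(i) with $u=\zeta/\kappa$ gives
$$\Pr\big[G^j(S)\le\widetilde G^j(\mathbf x)-\zeta U\big]\le e^{-\zeta^2/(8\kappa)}=\frac1{2J}.$$
By (2), (7) and a union bound, $C(S)\ge\Psi-5\zeta U$ with probability at least $1/2$. The final selection loses at most $2\zeta U$, and $7\zeta U\le\delta\,\mathrm{OPT}_0$. The statement for $\sigma$-resilient instances follows from the monotonicity of $\alpha_p$.

For $J=1$, inequality (7) also holds when we optimize over all of $\mathcal X$. Corollary 1 then follows from (2) and $\mathbb E\,G^1(S)\ge\widetilde G^1(\mathbf x)$. ∎

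### C. Proofs for Sec. V

**Proof of Theorem 2.** The objective of (3) is concave because the perspective of a convex function is convex. For $p=1$, the terms $\Gamma_\beta$ amount to the linear constraints $y_{\mu,\nu}\le\beta x_\nu$. On the feasible polytope, the objective has a Lipschitz constant of polynomial bit length. The ellipsoid method therefore gives the stated running time.

We may assume $\mathrm{OPT}>\xi$. For $\mathbf y\ge0$ and $\beta>0$,
$$\epsilon\|\mathbf y\|_{p^*}\le\frac{\epsilon\beta}{p}+\sum_{\mu,\nu}\Gamma_\beta(y_{\mu,\nu}),\tag{8}$$
with equality if $\beta=\|\mathbf y\|_{p^*}$. This is Young's inequality for $p>1$ and is immediate for $p=1$.

*The relaxation is large.* Let $O$ be optimal, and let $\mathbf y^*\in\mathcal Y(O)$ attain the maximum in Lemma 2(d). Then $\xi<\langle\mathbf y^*,\mathbf s\rangle\le n^2\|\mathbf y^*\|_{p^*}$ and $\|\mathbf y^*\|_{p^*}\le n$. So the grid contains $\beta=\rho\|\mathbf y^*\|_{p^*}$ for some $\rho\in(1/2,1]$. For this $\beta$, the pair $(\mathbf 1_O,\rho\mathbf y^*)$ is feasible in (3) and has value $\rho\,\mathrm{OPT}$, by the equality case of (8). The solution kept by the algorithm thus satisfies
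$$\langle\mathbf c,\mathbf x\rangle-\frac{\epsilon\beta}{p}\ge\frac{\mathrm{OPT}-\xi}{2}.\tag{9}$$

*A sample is accepted.* Let $D=c(S^+)-\langle\mathbf c,\mathbf x\rangle\ge0$. The variable $c(S^+)-c(S)$ is nonnegative with mean $(1-1/n)D$. If $D=0$, it vanishes almost surely. Otherwise Markov's inequality applies. In both cases,
$$\Pr[c(S)<\langle\mathbf c,\mathbf x\rangle]\le1-1/n.$$
Each row has $\sum_\nu x'_\nu w_{\mu,\nu}\le1+k/n\le2$. By Fact 1(ii), the probability that some row has load above $L$ is at most $1/(2n)$. Each sample is therefore accepted with probability at least $1/(2n)$. Some sample is accepted with probability at least $1-1/e$.

*An accepted sample is good.* Let $\mathbf w_S$ be $\mathbf w$ with the columns outside $S$ set to zero. Then $\mathbf w_S/L\in\mathcal Y(S)$. Lemma 2(d), (8) and (9) give
$$C_{p,\epsilon}(S)\ge\frac{\langle\mathbf w_S,\mathbf s\rangle-\epsilon\|\mathbf w_S\|_{p^*}}{L}\ge\frac{c(S)-\epsilon\beta/p}{L}\ge\frac{\mathrm{OPT}-\xi}{2L}.\qquad∎$$

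### D. Proofs for Sec. VI

#### 1) Label Cover and tests

A Label Cover instance is a bipartite multigraph with sides $V_1,V_2$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ on each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ maps the label of $u\in V_1$ to the label of $w\in V_2$. The value of the instance is the largest fraction of edges satisfied by a labeling.

**Fact 2.** On bi-regular instances of size $N_0$, it is NP-hard to distinguish value $1$ from value at most $\gamma$ in each of the following cases.

(i) $\gamma>0$ is any constant, and $|\Sigma|$ is a constant depending on $\gamma$ [10], [18].

(ii) $\gamma=(\log N_0)^{-10}$ and $|\Sigma|\le N_0$ [19], [20, Cor. 1.4].

The instances in (ii) are parallel repetitions of the bi-regular instances of [19]; see also [21].

A *candidate* is a pair $(u,\ell)\in V_1\times\Sigma$ such that $\pi_e(\ell)$ is defined for every edge at $u$ and takes equal values on parallel edges. A labeling of value one uses only candidates. Let $\mathcal K$ be the set of candidates and let $k=|V_1|$. We may assume that every $u$ has a candidate, so $|\mathcal K|\ge k$. For $S\subseteq\mathcal K$, the *list* of $u$ is $S_u=\{\ell:(u,\ell)\in S\}$.

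Let $D$ be the degree on $V_2$, and number the edges at each $w\in V_2$ by $\mathbb Z_D$. Fix an integer $h$. A *test* is a triple $\tau=(w,b,b')$ with $b,b'\in\mathbb Z_D$. Its $i$-th *slot*, for $i\in[h]$, is the edge at $w$ numbered $b+ib'$. We write $u_i$ and $\pi_i$ for the endpoint in $V_1$ and the map of this edge. By bi-regularity, each $u_i$ is uniform on $V_1$ when the test is uniform.

A test *agrees* on $S$ if $\pi_i(S_{u_i})\cap\pi_{i'}(S_{u_{i'}})\ne\emptyset$ for some $i\ne i'$.

**Lemma 5.** If the value is at most $\gamma$ and all lists have size at most $K$, then at most a fraction $h^3K^2\gamma$ of the tests agree.

*Proof.* Choose a uniform $w$ and two independent uniform edges at $w$. Let $\rho$ be the probability that their projected lists intersect. Label each $u$ by a random member of its list. Independently, label each $w$ by projecting a random member of the list along a random incident edge. Use arbitrary labels when a list is empty. This satisfies an expected fraction of at least $\rho/K^2$ of the edges, so $\rho\le K^2\gamma$.

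For $i\ne i'$, the pair $(b+ib',b+i'b')$ takes each value with probability at most $\gcd(i-i',D)/D^2\le h/D^2$. So two given slots have intersecting projected lists with probability at most $h\rho$. Summing over the pairs of slots proves the claim. ∎

#### 2) From set systems to similarity matrices

Each reduction specifies a set $\mathcal R$ of rows and which candidates *cover* each row. For an integer $M\ge|\mathcal K|^2$, let $\Omega$ consist of $\mathcal K$ and $M$ copies of each row. Put similarity one on the diagonal, between any two candidates, and between a candidate and each copy of a row that it covers. All other similarities are zero. The matrix is symmetric, and $k\le|\mathcal K|\le\sqrt n$.

Let $|S|\le k$. Let $C^\circ(S)$ be the certified utility of the block whose rows are the row copies and whose columns are $S\cap\mathcal K$. Ones outside this block affect only the rows in $\mathcal K$ and the row copies that belong to $S$. By attacking the block alone, we get
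$$C(S)\le C^\circ(S)+2|\mathcal K|.\tag{10}$$
Conversely, suppose that $N$ rows of $\mathbf s$ each contain a one in a column of $S$. Choosing one such entry per row and applying Hölder's inequality gives
$$C(S)\ge N-N^{1-1/p}\epsilon.\tag{11}$$

The *load* of a row is the number of candidates in $S$ that cover it.

#### 3) Proof of Theorem 3

Let $h=\lceil4/\delta\rceil$, and use Fact 2(i) with $\gamma=h^{-8}$. Create a row $(\tau,z)$ for each test $\tau$ and each map $z:\Sigma\to[h]$. A candidate $(u,\ell)$ covers this row if, for some slot $i$, we have $u=u_i$ and $z(\pi_i(\ell))=i$.

Take $M=|\mathcal K|^2$ and $N=M|\mathcal R|$, so that $n=N+|\mathcal K|$. Choose a rational $\epsilon$ with
$$(1-\sigma)N^{1/p}\le\epsilon\le(1-\sigma)n^{1/p}.$$

*Completeness.* Let $S$ consist of the $k$ candidates of a satisfying labeling. In a test at $w$, every slot projects to the label $\ell_w$ of $w$. The candidate in slot $z(\ell_w)$ covers $(\tau,z)$. Hence all $n$ rows of $\mathbf s$ contain a selected one, and (11) gives $C(S)\ge\sigma n$.

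*Soundness.* Suppose the value is at most $\gamma$, and let $S\subseteq\mathcal K$ with $|S|\le k$. We claim that every concave nondecreasing $\phi:\mathbb R_+\to[0,1]$ satisfies
$$\mathbb E_{\tau,z}\,\phi(\operatorname{load}(\tau,z))\le\mathbb E\,\phi(Z)+3/h.\tag{12}$$

Let $k_\tau=\sum_i|S_{u_i}|$. Its mean is at most $h$, so at most a fraction $1/h$ of the tests have $k_\tau>h^2$. Apply Lemma 5 after discarding all lists longer than $h^2$. It shows that the tests with $k_\tau\le h^2$ that agree form a fraction at most $h^7\gamma=1/h$.

Consider a test that does not agree. Each projected label $\ell'$ then occurs in a single slot $i(\ell')$, with some multiplicity $m_{\ell'}$, and these multiplicities sum to $k_\tau$. We have
$$\operatorname{load}(\tau,z)\le\sum_{\ell'}m_{\ell'}\mathbf 1[z(\ell')=i(\ell')].$$
For uniform $z$, the indicators are independent with mean $1/h$. Replacing $m$ times one indicator by a sum of $m$ independent copies cannot decrease the expectation of a concave function. Thus
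$$\mathbb E_z\,\phi(\operatorname{load}(\tau,z))\le g(k_\tau),\qquad\text{where }g(l)=\mathbb E\,\phi(\mathrm{Bin}(l,1/h)).$$
The increments of $g$ are $\frac1h\mathbb E[\phi(\mathrm{Bin}(l,1/h)+1)-\phi(\mathrm{Bin}(l,1/h))]$, which are nonnegative and nonincreasing in $l$. Jensen's inequality gives $\mathbb E_\tau g(k_\tau)\le g(h)$. By Le Cam's inequality, $\mathrm{Bin}(h,1/h)$ is within total variation distance $1/h$ of $Z$. Adding the two exceptional fractions of tests proves (12).

Now let $p<\infty$ and $\sigma<1$. The function
$$\phi_\theta(y)=\min_{t\in[0,1]}[t+\theta y(1-t)^p]$$
is concave and nondecreasing with values in $[0,1]$. Lemma 2(b), Lemma 2(c) and (12) give
$$C^\circ(S)\le N\sup_{\theta\ge0}\big[\mathbb E\,\phi_\theta(Z)-\theta(1-\sigma)^p\big]+3N/h.$$
Every $T$ feasible in Definition 2 satisfies $\mathbb E\,\phi_\theta(Z)\le\mathbb E\,T(Z)+\theta(1-\sigma)^p$. Hence $C^\circ(S)\le(\psi_p(\sigma)+3/h)N$.

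If $p=\infty$ or $\sigma=1$, then $C^\circ(S)$ is $\sigma$ times the number of covered row copies. The same bound follows from (12) with $\phi(y)=\min\{1,y\}$.

By (10), $\mathrm{OPT}\le(\psi_p(\sigma)+3\delta/4)n+2\sqrt n$. This is at most $(\psi_p(\sigma)+\delta)n$ for large $n$. ∎

#### 4) Proof of Theorem 4

Use Fact 2(ii). In this proof, let $L=\lfloor\log N_0/\log\log N_0\rfloor$ and $h=2L^2$. Let $\mathcal H$ be a universal family of $O(N_0^2)$ maps $\chi:\Sigma\to[L^2]$ [22]. Two distinct labels collide with probability at most $1/L^2$, so any $L$ distinct labels are mapped injectively by some $\chi\in\mathcal H$.

There are three kinds of rows.

- For each $u\in V_1$, a *guard row* is covered by all candidates $(u,\ell)$.
- A *conflict row* is specified by a test, a map $\chi\in\mathcal H$, distinct slots $i_1,\dots,i_L$, and distinct colors $c_1,\dots,c_L\in[L^2]$. A candidate $(u,\ell)$ covers it if, for some $l$, we have $u=u_{i_l}$ and $\chi(\pi_{i_l}(\ell))=c_l$.
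- *Private rows*, each covered by one candidate, are added until all candidates cover the same number $d$ of rows.

There are at most $N_0^2$ tests, and $(hL^2)^L\le N_0^5$ for large $N_0$. The construction therefore has polynomial size. Put $M=\lceil2pL\rceil|\mathcal K|^2$ and $N=Mkd$. Choose a rational $\epsilon$ with
$$N-M\le\epsilon^p\le N-M/2.$$

*Completeness.* Take the $k$ candidates of a satisfying labeling. Each guard row has load one. In a conflict row at $w$, all slots project to $\ell_w$, and at most one color equals $\chi(\ell_w)$. So all loads are at most one, and exactly $N$ row copies are covered. By (11),
$$\mathrm{OPT}\ge N\Big(1-\Big(1-\frac M{2N}\Big)^{1/p}\Big)\ge\frac M{2p}.$$

*Soundness.* Suppose the value is at most $\gamma$. We first show that any $k$ candidates give some row a load of at least $L$.

If no guard row has such a load, all lists have size below $L$. At least a fraction $1/L$ of the lists are then nonempty. A uniform test has at least $h/L=2L$ slots with nonempty lists in expectation. So a fraction at least $L/h=1/(2L)$ of the tests have $L$ or more such slots. By Lemma 5, the agreeing tests form a fraction at most $8L^8\gamma$, which is below $1/(2L)$ for large $N_0$.

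Choose a test that does not agree and has $L$ slots with nonempty lists. Pick one selected candidate in each of these slots. Their projected labels are distinct. The candidates are distinct too, because a candidate projects identically along parallel edges. Some $\chi$ gives the projected labels distinct colors, and the corresponding conflict row has load at least $L$.

We now construct the attack. If $S$ contains fewer than $k$ candidates, its block has at most $N-M\le\epsilon^p$ ones, and all can be erased. Otherwise the block has $N$ ones, and some row has load $y\ge L$. Lower the ones in the $M$ copies of this row to $t=1/(p(L-1))$, and erase all other ones in the block. Since $(1-t)^p\le1/(1+pt)=1-1/L$, the $p$-th power of the norm of this attack is
$$N-My\big(1-(1-t)^p\big)\le N-M\le\epsilon^p.$$
Thus $C^\circ(S)\le Mt$, and (10) gives
$$\mathrm{OPT}\le\frac{M}{p(L-1)}+2|\mathcal K|\le\frac{2M}{p(L-1)}.$$

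The ratio between the two cases is at most $4/(L-1)$. Since $n\le N_0^{O(1)}$, this is $O(\log\log n/\log n)$. ∎

#### 5) Proof of Proposition 1

Given integers $b_1,\dots,b_{2k}$, it is NP-hard to decide whether some $k$ of them sum to zero. This is the equal-cardinality Partition problem after centering and scaling [23].

Put $\eta=1/(40(1+\sum_\nu b_\nu^2))$. Let column $\nu$ of a $2k\times2k$ matrix have two nonzero entries, $\frac14+2\eta b_\nu$ and $\frac34-\eta b_\nu$. Their sum is $1+\eta b_\nu$, and their sum of squares is $\frac58-\frac\eta2b_\nu+5\eta^2b_\nu^2$. Use the constraint $|S|\le k$, and choose rational budgets with
$$\epsilon_1=k-\frac\eta2,\qquad\frac{5k}8-\frac\eta4\le\epsilon_2^2<\frac{5k}8.$$

We have $C(S)>0$ exactly when the selected columns have $\ell_1$ norm above $\epsilon_1$ and $\ell_2$ norm above $\epsilon_2$. The first condition holds if and only if $|S|=k$ and $\sum_{\nu\in S}b_\nu\ge0$. For $|S|=k$, the second holds if and only if $\sum_{\nu\in S}b_\nu\le0$, because the quadratic terms total at most $\eta/8$. ∎

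#### 6) Proof of Corollary 2

For every nonnegative matrix $\mathbf s'$ and $|S|\le k$,
$$q(S,\mathbf s')\le(k-1)\sum_{\mu\in S}\max_{\nu\in S}s'_{\mu,\nu}\le(k-1)\,r(S,\mathbf s').$$
An estimate of this kind also underlies the weak monotonicity bounds in [1], [24]. It gives $mr\le f\le r$ under every attack. The certified utility $C^f$ of $f$ therefore satisfies $mC\le C^f\le C$. An instance that is $\sigma$-resilient for $f$ is $m\sigma$-resilient for $r$, and the algorithmic claims follow from Theorems 1 and 2.

The hard instances have $m\ge1-\lambda/\sqrt n$, so their gaps change by a factor $1-o(1)$. To preserve the resilience promise when $\sigma<1$, apply Theorem 3 with a slightly larger $\sigma$ and use the continuity of $\psi_p$. When $\sigma=1$, the budget is zero and the promise holds automatically. ∎
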